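# Adapting the Frequency of Checkpoint Updates to the Instance in Accelerated Variance Reduction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Guo and Han showed that momentum parameters of order $t^\alpha$ give a variance reduction method the rate $\mathcal O(t^{-1-\alpha})$, provided that the checkpoint is updated with probability of order $t^{\alpha-1}$. This probability is the same on every problem. We ask how many checkpoint updates a given problem needs, and whether a method can pay only that price without being told what it is. We construct a method that attains the rate on every sample path and whose update frequency is at most of order
$$\frac1t+\min\Big\{\frac{\nu}{L}t^{\alpha-1},\ \Big(\frac{\delta}{L}t^{\alpha-1}\Big)^{2/3}\Big\}.$$
Here $\nu$ and $\delta$ measure how much the components differ, and neither is known to the method. Under full acceleration the number of updates is $\mathcal O(\log t+t\min\{\nu/L,(\delta/L)^{2/3}\})$. We prove that both terms are necessary for zero-respecting methods, the logarithm even when all components coincide. The same framework reaches accuracy $\epsilon$ from distance $D$ with $\mathcal O\big(n\log\log n+(\sqrt L+\min\{\sqrt{n\nu},n^{3/4}\sqrt\delta\})D/\sqrt\epsilon\big)$ expected component evaluations. This recovers the best known bound for convex components and improves it when the components are similar.

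**Keywords:** finite-sum optimization, variance reduction, acceleration, adaptivity, lower bounds

**Mathematics Subject Classification:** 90C06, 90C15, 90C25, 68Q25

## 1 Introduction

This paper concerns the convex composite problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+l(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where $f$ is convex and $L$-smooth and $l$ is a convex function with a tractable proximal operator. We write $D$ for the distance from the initial point to the solution set.

Variance reduction (VR) methods of SVRG type [2] occasionally evaluate the full gradient at a checkpoint $w$. In between, they estimate $\nabla f(x)$ by $\nabla f_i(x)-\nabla f_i(w)+\nabla f(w)$. Katyusha [3] and Varag [4] combine this estimator with momentum. For convex $L$-smooth components, the best known bound on the number of incremental first-order oracle (IFO) calls is $\mathcal O(n\log\log n+\sqrt{nL/\epsilon}\,D)$. It is attained by VRADA [5] and RECAPP [6], and its second term is optimal [7]. For nonconvex components the factor $\sqrt n$ becomes $n^{3/4}$ [8, 9].

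In single-loop methods [10], a coin decides when the checkpoint moves. For $l\equiv0$, Zhou et al. [11] used a decreasing probability to obtain $\mathcal O(n\log n+\sqrt{nL/\epsilon}\,D)$. Liu, Guo and Han [1] derived the probability $p_t$ from the momentum parameters. With mini-batch size one and momentum parameters of order $t^\alpha$, $\alpha\in[0,1]$, they obtain the expected rate $\mathcal O(t^{-1-\alpha})$ with $p_t=\mathcal O(t^{\alpha-1})$. They interpret this as a price of acceleration. At $\alpha=1$ the price is a full gradient in a constant fraction of the iterations. Full and stochastic gradients are also counted separately in [12, 13].

The price in [1] is set before the problem is seen. It is paid in full even if all components are equal, when no checkpoint is needed at all. This raises the question studied here.

> *How often must the checkpoint be updated to sustain a prescribed acceleration on a given instance? Can one method update only that often, knowing nothing about the components, and still keep its rate on every instance?*

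Monitoring the sampled variance does not settle the matter. A small fraction of the components can move the solution long before any of them is sampled.

Several earlier methods adapt to related quantities. SARAH+ and SARAH++ [14, 15] end an inner loop by a data-dependent rule, but they are not accelerated. The universal methods of [16] adapt their step sizes while keeping a fixed checkpoint schedule. AccSVRS [17] exploits a known similarity constant of the components, by means of proximal steps on them. S-DANE [18] finds an unknown similarity constant by line search when all clients participate. To our knowledge, none of these works determines the checkpoint frequency that an instance needs.

Our contributions are the following.

- We give a framework in which every checkpoint also tests the work done since the previous one. For each $\alpha\in[0,1]$ it has the rate $\mathcal O(LD^2/t^{1+\alpha})$ on every sample path, with no assumption on the components beyond differentiability (Theorem 1).
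- We bound its number of checkpoint updates in terms of two unknown constants of the instance. The bound holds for all $t$ at once, with an exponential tail. Under the assumptions of [1], its order never exceeds the price paid there (Theorem 2).
- We prove lower bounds for zero-respecting methods. For $\alpha=1$ they match the upper bound up to a constant factor, including the additive $\log t$ (Theorem 3 and Corollary 1).
- We obtain an IFO complexity that contains the bound of [5, 6] and the leading term of [8]. It saves a factor of up to $\sqrt n$ over the former when the components are similar (Theorem 4).

Section 2 fixes the setting and Section 3 describes the framework. Section 4 states and discusses the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Notations and Assumptions

The norm is Euclidean, $[n]=\{1,\dots,n\}$, and $\operatorname{prox}_r(x)$ is the minimizer of $r+\frac12\|\cdot-x\|^2$. The Bregman divergence of $f$ is
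$$B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

A *call* is either a component evaluation $(f_i(x),\nabla f_i(x))$ or a full evaluation $(f(x),\nabla f(x))$. Every full evaluation is counted as a *checkpoint update*. Time $t$ is the number of calls made, and $K_t$ is the number of checkpoint updates among them. An iteration of [1] with mini-batch size one makes at most three calls. In the IFO complexity, a checkpoint update costs $n$ units and a component evaluation costs one.

We assume throughout:

**A1** Problem (1) has a solution. We denote by $x^*$ the solution nearest to the initial point $x_0$, and set $D=\|x_0-x^*\|$.

**A2** Each $f_i$ is differentiable, and $f$ is convex with an $L$-Lipschitz gradient.

**A3** The function $l$ is proper, convex and lower semicontinuous, and its proximal operator is available.

An instance is called *standard* if, in addition, every $f_i$ is convex and $L$-smooth. This is the setting of [1].

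The variance of the SVRG estimator at $x$ with checkpoint $y$ is
$$V(x,y)=\frac1n\sum_{i=1}^n\big\|\nabla f_i(x)-\nabla f_i(y)-\nabla f(x)+\nabla f(y)\big\|^2.$$
It is symmetric and satisfies $V(x,y)\le2V(x,u)+2V(u,y)$. Let $\nu,\delta\in[0,\infty]$ be the smallest constants such that
$$V(x,y)\le2\nu B(x,y),\qquad V(x,y)\le\delta^2\|x-y\|^2\qquad\text{for all }x,y.\tag{2}$$
The constant $\delta$ is the average second-order similarity of [17].

Standard instances have $\nu\le L$ and $\delta\le L$, and the second bound also holds for nonconvex $L$-smooth components. Both constants can be much smaller. If the $f_i$ are a common convex function plus convex $M$-smooth individual parts, then $\nu\le M$. If those parts also depend on disjoint blocks of variables, then $\delta\le M/\sqrt n$. Our methods are given neither $\nu$ nor $\delta$, nor any such decomposition.

Two absolute constants are used throughout:
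$$\Gamma=2^{14},\qquad\theta=\frac1{32\Gamma^2}.$$
They are chosen to keep the proofs short.

## 3 The Acceleration Framework

The state consists of a checkpoint $w$, a momentum point $v$ and a weight $A$. Initially $w=v=x_0$ and $A=0$, and one checkpoint update is made at $x_0$. The framework proceeds in *rounds*. A round tries to add a momentum weight $a$ to $A$, using a number of component evaluations proportional to its *level* $m$.

---

**Algorithm 1** One round with weight $a>0$ and level $m\in\{1,2,4,\dots\}$

1. Set $A^+=A+a$, $\lambda=a^2/A^+$ and $\hat x=(Aw+av)/A^+$.
2. For the anchor $u=w$, and then for the anchor $u=\hat x$ after a checkpoint update at $\hat x$:
   - Obtain $w^+$ and $\sigma\in\partial l(w^+)$ from Algorithm 2.
   - Make a checkpoint update at $w^+$. Set $h=\nabla f(w^+)+\sigma$ and $\rho=\lambda h+w^+-\hat x$.
   - If
     $$\|\rho\|^2\le\|w^+-\hat x\|^2+2\lambda\frac{A}{A^+}B(w,w^+),\tag{3}$$
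     replace $(w,v,A)$ by $(w^+,v-ah,A^+)$ and stop. The round is *accepted*.
3. If both trials fail, leave the state unchanged. The round is *rejected*.

---

Without its last term, (3) is the relative error criterion of Monteiro and Svaiter [19]. That criterion is combined with adaptive proximal parameters in [18, 20, 21]. The last term is the Bregman divergence that the Katyusha momentum uses to absorb variance [3].

The two terms on the right of (3) correspond to the two anchors. Noise from the anchor $\hat x$ is controlled by $\delta$ and absorbed by the first term. Noise from the anchor $w$ is controlled by $\nu$ and absorbed by the second.

The vector $\rho/\lambda$ is a subgradient at $w^+$ of
$$\phi=F+\frac1{2\lambda}\|\cdot-\hat x\|^2.$$
Algorithm 2 must therefore find a small subgradient of $\phi$ from component evaluations alone. All of its indices are drawn independently and uniformly from $[n]$.

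---

**Algorithm 2** The trial point, given $\hat x$, $u$, $\nabla f(u)$, $\lambda$ and $m=2^J$

Set $\eta=2\Gamma\lambda/m^2$, $\lambda_j=4^{-j}\lambda$ and $m_j=2^{-j}m$. Set $\omega_0=1/\lambda$ and $\omega_j=1/\lambda_j-1/\lambda_{j-1}$ for $j\ge1$. Start from $c_0=\hat x$, $u_0=u$, $\gamma_0=\nabla f(u)$ and $r_{-1}=l$.

For each stage $j=0,\dots,J$:

1. Set $r_j=r_{j-1}+\frac{\omega_j}2\|\cdot-c_j\|^2$ and $y_0=z_0=c_j$.
2. For $k=1,\dots,m_j$, draw an index $i$, put $\tau_k=2/(k+1)$, and compute
$$\begin{aligned}x_k&=\tau_kz_{k-1}+(1-\tau_k)y_{k-1},&\tilde g&=\gamma_j+\nabla f_i(x_k)-\nabla f_i(u_j),\\ z_k&=\operatorname{prox}_{\eta k\,r_j}(z_{k-1}-\eta k\,\tilde g),&y_k&=x_k+\tau_k(z_k-z_{k-1}).\end{aligned}$$
3. Set $c_{j+1}=u_{j+1}=y_{m_j}$. If $j<J$, let $\gamma_{j+1}$ be $\gamma_j$ plus the mean of $\nabla f_i(u_{j+1})-\nabla f_i(u_j)$ over $m_j$ new indices.

Return $w^+=c_{J+1}$ and, with $\tilde g$ the last estimator formed,
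$$\sigma=\frac{c_J-w^+}{\eta}-\tilde g-\sum_{j=0}^J\omega_j(w^+-c_j).$$

---

The last stage is a single proximal step, and its optimality condition gives $\sigma\in\partial l(w^+)$. Each $r_j$ is $l$ plus an isotropic quadratic, so a step costs one proximal operation for $l$ and the memory is $\mathcal O(d)$. Algorithm 2 makes $8m-6$ calls. Hence a round makes between $m$ and $16m$ calls, of which at most three are checkpoint updates.

Step 2 is the iteration of [1] without Katyusha momentum, which is accelerated stochastic approximation [22]. The growing regularizers follow Allen-Zhu [23] and Lan, Ouyang and Zhang [24]. The use of a small-gradient solver inside an accelerated proximal method appears in [25].

For a generic noisy oracle, making the gradient small costs an extra logarithmic factor [26]. Step 3 avoids this factor by carrying the anchor along, in the manner of recursive and nested estimators [14, 27]. The noise then decays geometrically from stage to stage.

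It remains to choose $a$ and $m$. The first rule prescribes the momentum growth, as in [1], and lets the test decide how often checkpoints occur.

**Rule A** (given $\alpha\in[0,1]$). Start with $S=0$ and $m=1$. Run each round with
$$a=\frac{(S+m)^{1+\alpha}-S^{1+\alpha}}{32\Gamma L}.$$
After an acceptance, add $m$ to $S$ and double $m$. After a rejection, halve $m$.

The second rule fixes the level at about $n$ and lets the test decide the momentum.

**Rule B.** A round is specified by $\lambda$, with $a$ the positive root of $a^2=\lambda(A+a)$. Let $\Lambda$ denote the largest $\lambda$ accepted so far.

1. Run one round of level one with $\lambda=1/(8\Gamma L)$. In all later rounds, let $m$ be the least power of two with $m\ge\max\{n,2\}$.
2. Starting from $j=0$, run $\lceil40\log_2(2\log_2m)\rceil$ rounds with $\lambda=2^{2^j}\Lambda$. Replace $j$ by $j+1$ after an acceptance and by $\max\{j-1,0\}$ after a rejection.
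3. Continue from $\lambda=\Lambda$. Multiply $\lambda$ by $4$ after an acceptance and divide it by $4$ after a rejection.

## 4 Main Results and Related Discussions

Two lemmas underlie the analysis. The first says that the test is sound, whichever indices were drawn.

**Lemma 1.** *After any sequence of rounds with $A>0$, and for every outcome of the sampling,*
$$F(w)-F(x^*)\le\frac{D^2}{2A}.$$

The second identifies rounds that are likely to pass. Call a round *safe* if $8\Gamma L\lambda\le m^2$ and at least one of the following holds:
$$\text{(i) }m=1,\qquad\text{(ii) }\nu a^2\le\theta mA,\qquad\text{(iii) }\delta^2\lambda^2\le\theta m.$$

**Lemma 2.** *Conditionally on the past, a safe round is accepted with probability at least $3/4$. In case (i) it is always accepted.*

Condition (ii) is the counterpart of the correspondence in [1]. Read $p=1/m$ as the update probability and $a/m$ as the momentum weight per step. Then (ii) says that $p$ is at least a constant times $\nu(a/m)^2/A$. Condition (iii) has no counterpart in [1], because it relies on a checkpoint at the extrapolated point.

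Let $w_t$ be the value of $w$ after $t$ calls.

**Theorem 1.** *Rule A never rejects a round of level one, so it is well defined. There is an absolute constant $C$ such that, for every $\alpha\in[0,1]$, every outcome of the sampling and every $t\ge4$,*
$$F(w_t)-F(x^*)\le\frac{CLD^2}{t^{1+\alpha}}.$$

This is the rate of [1], but it holds on every sample path, even if $\nu=\delta=\infty$. The weight $A$ is random and correlated with $w$. As [1] points out, such a weight cannot be pulled out of an expectation. Lemma 1 involves no expectation, so the difficulty does not arise.

Randomness affects only the price. Define
$$\pi(s)=\min\Big\{\frac\nu Ls^{\alpha-1},\ \Big(\frac\delta Ls^{\alpha-1}\Big)^{2/3}\Big\}.$$

**Theorem 2.** *Under Rule A, there are an absolute constant $C$ and a random variable $X\ge0$ with $\mathbb P(X\ge x)\le e^{-x}$ such that, for all $t\ge1$ simultaneously,*
$$K_t\le C\Big(\sum_{s=1}^t\Big[\frac1s+\pi(s)\Big]+X\Big).$$
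*In particular, for fixed $\alpha\in(0,1]$ and $t\ge2$,*
$$\mathbb EK_t=\mathcal O\Big(\log t+\min\Big\{\frac\nu Lt^\alpha,\ \Big(\frac\delta L\Big)^{2/3}t^{(1+2\alpha)/3}\Big\}\Big).$$

Thus $1/t+\pi(t)$ plays the role of the update probability. With mini-batch size $b$, the probability in [1] is $\mathcal O(1/t+t^{\alpha-1}/b)$. The first entry of $\pi$ gives the benefit of a mini-batch of size $L/\nu$ without drawing one.

The exponent $2/3$ in the second entry can be understood at $\alpha=1$. A round of level $m$ has $\lambda$ of order $m^2/L$. Averaging $m$ samples leaves a gradient error of about $\delta\|w^+-\hat x\|/\sqrt m$, while the test tolerates $\|w^+-\hat x\|/\lambda$. The two balance when $m$ is of order $(L/\delta)^{2/3}$.

We next show that these prices are necessary. Take $l\equiv0$ and $x_0=0$. A method is *zero-respecting* [28] if each query point and each output vanishes on the coordinates where all gradients returned so far vanish. It may be randomized, choose its indices freely, and store everything it has seen. Our framework and that of [1] are zero-respecting.

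Let $\mathcal F(\bar\nu,\bar\delta)$ be the set of standard instances, of any size and dimension, with $\nu\le\bar\nu$ and $\delta\le\bar\delta$.

**Theorem 3.** *Let $C_0\ge1$, and consider a zero-respecting method with outputs $w_t$.*

*(a) Fix $t\ge1$, $\alpha\in[0,1]$ and $\bar\nu,\bar\delta\in[0,L]$. Suppose that $\mathbb EF(w_t)-F(x^*)\le C_0LD^2/t^{1+\alpha}$ on all of $\mathcal F(\bar\nu,\bar\delta)$. Then some instance in this class has*
$$\mathbb EK_t\ge\Big\lfloor\frac1{1024C_0}\min\Big\{\frac{\bar\nu}Lt^\alpha,\ \Big(\frac{\bar\delta}L\Big)^{2/3}t^{(1+2\alpha)/3}\Big\}\Big\rfloor.$$

*(b) Suppose that $\mathbb EF(w_t)-F(x^*)\le C_0LD^2/t^2$ for all $t\ge4$ on every standard instance. Then for every $T\ge1$ there is a standard instance with identical components on which*
$$\mathbb EK_T\ge\tfrac12\big(\lfloor\log_bT\rfloor-1\big),\qquad b=\lceil2^{18}C_0\rceil.$$

Part (a) adapts the block constructions of [7, 9], and it applies even when $\bar\nu$ and $\bar\delta$ are known. Part (b) measures the cost of not knowing them. A method that is told the components coincide needs no checkpoint. A method that must stay correct on all standard instances has to check again, with constant probability, whenever the time grows by a constant factor. This is so even though it never observes any variance.

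Combining the three theorems gives the price of full acceleration.

**Corollary 1.** *Fix $C_0$ at least as large as the constant in Theorem 1, and consider the zero-respecting methods that satisfy the hypothesis of Theorem 3(b). Let $\bar\nu,\bar\delta\in[0,L]$. For all $t$ above a threshold depending only on $C_0$, the smallest possible value of $\sup_{\mathcal F(\bar\nu,\bar\delta)}\mathbb EK_t$ is*
$$\Theta\Big(\log t+t\min\Big\{\frac{\bar\nu}L,\Big(\frac{\bar\delta}L\Big)^{2/3}\Big\}\Big),$$
*with constants depending only on $C_0$. Rule A with $\alpha=1$ attains this order for all $(\bar\nu,\bar\delta)$ at once.*

*Proof.* Theorems 1 and 2 give the upper bound. Instances with identical components belong to every class $\mathcal F(\bar\nu,\bar\delta)$, so both parts of Theorem 3 apply. The larger of the two lower bounds is at least their average. ∎

Update times drawn independently of the instance cannot achieve this. Such a schedule has the same $\mathbb EK_t$ on every instance, and Theorem 3(a) with $\bar\nu=\bar\delta=L$ forces this number to be $\Omega(t)$.

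Finally, we return to the IFO complexity.

**Theorem 4.** *Suppose $\delta<\infty$. For every $\epsilon>0$, Rule B reaches a state with $A\ge D^2/(2\epsilon)$, and hence $F(w)-F(x^*)\le\epsilon$, after*
$$\mathcal O\Big(n\log\log(n+3)+\big(\sqrt L+\min\{\sqrt{n\nu},\ n^{3/4}\sqrt\delta\}\big)\frac D{\sqrt\epsilon}\Big)$$
*IFO calls in expectation. The rule uses none of $\nu$, $\delta$, $D$ and $\epsilon$.*

On standard instances, $\nu\le L$ recovers the bound of [5, 6]. For nonconvex $L$-smooth components, $\delta\le L$ recovers the leading term of Katyusha X [8]. One method thus covers both classes without knowing which one it faces.

When $\nu\ll L$ or $\delta\ll L/\sqrt n$, the leading term is smaller than in either of those bounds, because $L$ is no longer multiplied by a power of $n$. The remark at the end of Appendix F shows that this term is optimal for zero-respecting methods.

## 5 Conclusion

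The link between momentum and checkpoint updates found in [1] describes the worst instance. On a given instance, the price of acceleration is governed by how much the components differ. A method can adapt to this by using each full gradient both as an anchor and as a test. Its rate is then deterministic, and under full acceleration its number of checkpoint updates has the optimal order in every class $\mathcal F(\bar\nu,\bar\delta)$.

The results have limits. The framework has nested loops and large absolute constants, and we report no numerical experiments. The lower bounds are proved for zero-respecting methods. For $\alpha<1$, we have not shown that the additive $\log t$ in Theorem 2 is necessary.

## Appendix A Proof of Lemma 1

Let $\mathcal L=A(F(w)-F(x^*))+\frac12\|v-x^*\|^2$, with the first term read as zero when $A=0$. Initially $\mathcal L=D^2/2$, and a rejected round leaves it unchanged.

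In an accepted round, $h=\nabla f(w^+)+\sigma$ with $\sigma\in\partial l(w^+)$. Therefore
$$F(w^+)-F(x^*)\le\langle h,w^+-x^*\rangle,\qquad F(w^+)-F(w)\le\langle h,w^+-w\rangle-B(w,w^+).$$
Weight these inequalities by $a$ and $A$, and expand $\|v-ah-x^*\|^2$. Using $A^+\hat x=Aw+av$ and $a^2=\lambda A^+$, we obtain
$$\begin{aligned}\mathcal L^+-\mathcal L&\le A^+\langle h,w^+-\hat x\rangle+\frac{a^2}2\|h\|^2-AB(w,w^+)\\&=\frac{A^+}{2\lambda}\big(\|\rho\|^2-\|w^+-\hat x\|^2\big)-AB(w,w^+).\end{aligned}$$
The right side is nonpositive by (3). Hence $\mathcal L\le D^2/2$ at all times. ∎

## Appendix B Bounding the Residual of the Trial Point

Substituting the formula for $\sigma$ into $\rho$ gives
$$\frac\rho\lambda=\nabla f(w^+)-\tilde g-\frac{w^+-c_J}\eta-\sum_{j=1}^J\omega_j(w^+-c_j).\tag{4}$$
If $8\Gamma L\lambda\le m^2$, then $\eta L\le1/4$. The map $I-\eta\nabla f$ is then nonexpansive, so
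$$\Big\|\nabla f(w^+)-\nabla f(c_J)-\frac{w^+-c_J}\eta\Big\|\le\frac{\|w^+-c_J\|}\eta.\tag{5}$$

**Lemma 3.** *Let $m\ge2$ and $8\Gamma L\lambda\le m^2$, and suppose that*
$$V(x,y)\le\frac{\theta m}{\lambda^2}\big(\|x-y\|^2+2\lambda B(x,y)\big)\quad\text{for all }x,y.\tag{6}$$
*Let $\bar x$ minimize $\phi$. Then Algorithm 2 with anchor $u$ satisfies*
$$\mathbb E\|\rho\|^2\le\frac1{32}\Big(\|\hat x-\bar x\|^2+\frac{\lambda^2}{\theta m}V(u,\bar x)\Big).$$

*Proof.* There are finitely many outcomes, so all expectations below are finite. Both $m_j/\lambda_j$ and $m_j/\lambda_j^2$ increase with $j$. Hence (6) also holds with $(\lambda_j,m_j)$ in place of $(\lambda,m)$.

Let $e_j=\gamma_j-\nabla f(u_j)$, so that $e_0=0$. Put $\Delta_j=e_{j+1}-e_j$ for $j<J$, and $\Delta_J=0$. Stage $j$ uses unbiased gradients of the smooth part of
$$\phi_j=f+\langle e_j,\cdot\rangle+r_j.$$
Let $\bar x_j$ minimize $\phi_j$. Then $\phi_0=\phi$ and $\bar x_0=\bar x$. Since $r_j$ is $1/\lambda_j$-strongly convex,
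$$\|x-\bar x_j\|^2+2\lambda_jB(x,\bar x_j)\le2\lambda_j\big(\phi_j(x)-\phi_j(\bar x_j)\big).\tag{7}$$
Define
$$G_j=\frac{\phi_j(c_{j+1})-\phi_j(\bar x_j)}{\lambda_j},\qquad H_0=\frac{\|\hat x-\bar x\|^2}{2\lambda^2}+\frac{V(u,\bar x)}{2\theta m},\qquad H_{j+1}=4G_j+\|\Delta_j\|^2.$$

*Step 1: the start of a stage.* We claim that, for $0\le j\le J$,
$$\|c_j-\bar x_j\|^2\le2\lambda_j^2H_j,\qquad V(u_j,\bar x_j)\le2\theta m_jH_j.\tag{8}$$
For $j=0$ this follows from the definition of $H_0$. For $j<J$ we have
$$\phi_{j+1}=\phi_j+\langle\Delta_j,\cdot\rangle+\frac3{2\lambda_j}\|\cdot-c_{j+1}\|^2.$$
So, for every $x$,
$$\begin{aligned}\phi_{j+1}(c_{j+1})-\phi_{j+1}(x)&\le\lambda_jG_j+\langle\Delta_j,c_{j+1}-x\rangle-\frac3{2\lambda_j}\|x-c_{j+1}\|^2\\&\le\lambda_j\Big(G_j+\frac{\|\Delta_j\|^2}6\Big)\le\lambda_{j+1}H_{j+1}.\end{aligned}$$
Since $u_{j+1}=c_{j+1}$, inequalities (7) and (6) give (8) at $j+1$.

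*Step 2: progress within a stage.* Condition on the history before stage $j$, and let
$$\mathcal E_k=\frac{\eta k(k+1)}2\big(\phi_j(y_k)-\phi_j(\bar x_j)\big)+\frac12\|z_k-\bar x_j\|^2,$$
with the first term read as zero at $k=0$. Let $\zeta_k=\tilde g-\nabla f(x_k)-e_j$. Given the past, it has mean zero and second moment $V(x_k,u_j)$.

Let $Q_k$ be the linearization of $f+\langle e_j,\cdot\rangle$ at $x_k$. We have $y_k=\tau_kz_k+(1-\tau_k)y_{k-1}$, so smoothness and convexity give
$$\phi_j(y_k)\le(1-\tau_k)\phi_j(y_{k-1})+\tau_k\big(Q_k(z_k)+r_j(z_k)\big)+\frac{L\tau_k^2}2\|z_k-z_{k-1}\|^2.$$
The optimality of $z_k$ gives
$$\eta k\big(\langle\tilde g,z_k-\bar x_j\rangle+r_j(z_k)-r_j(\bar x_j)\big)\le\tfrac12\big(\|z_{k-1}-\bar x_j\|^2-\|z_k-\bar x_j\|^2-\|z_k-z_{k-1}\|^2\big).$$
Moreover,
$$Q_k(z_k)+r_j(\bar x_j)=\phi_j(\bar x_j)-B(\bar x_j,x_k)+\langle\tilde g-\zeta_k,z_k-\bar x_j\rangle.$$
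Multiply the first of these three relations by $\eta k(k+1)/2$ and insert the other two. With $\eta L\le1/4$, this yields
$$\mathcal E_k\le\mathcal E_{k-1}-\eta kB(\bar x_j,x_k)-\eta k\langle\zeta_k,z_k-\bar x_j\rangle-\tfrac14\|z_k-z_{k-1}\|^2.$$
Split $z_k-\bar x_j$ at $z_{k-1}$ and apply Young's inequality to the increment. Taking expectations,
$$\mathbb E\mathcal E_k\le\mathbb E\big[\mathcal E_{k-1}-\eta kB(\bar x_j,x_k)+(\eta k)^2V(x_k,u_j)\big].\tag{9}$$

By (8) and (6),
$$V(x_k,u_j)\le4\theta m_jH_j+\frac{2\theta m_j}{\lambda_j^2}\|x_k-\bar x_j\|^2+\frac{4\theta m_j}{\lambda_j}B(\bar x_j,x_k).$$
We have $\eta k\le2\Gamma\lambda_j/m_j$ and $8\Gamma\theta\le1$. The total coefficient of $B(\bar x_j,x_k)$ in (9) is therefore nonpositive.

Let $Z=\max_{0\le k\le m_j}\mathbb E\|z_k-\bar x_j\|^2$. Each $x_k$ is a convex combination of $z_0,\dots,z_{k-1}$ with deterministic weights, so $\mathbb E\|x_k-\bar x_j\|^2\le Z$. Sum (9), using $\mathcal E_0\le\lambda_j^2H_j$ and $\sum_k(\eta k)^2\le4\Gamma^2\lambda_j^2/m_j$. This gives
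$$\mathbb E\mathcal E_k\le\tfrac32\lambda_j^2H_j+\tfrac14Z\qquad(0\le k\le m_j).$$
Since $\mathcal E_k\ge\frac12\|z_k-\bar x_j\|^2$, it follows that $Z\le6\lambda_j^2H_j$, and then $\mathbb E\mathcal E_{m_j}\le3\lambda_j^2H_j$. As $\eta m_j(m_j+1)/2\ge\Gamma\lambda_j$, we conclude that
$$\mathbb EG_j\le\frac3\Gamma H_j.\tag{10}$$

*Step 3: moving the anchor.* By (7) and (6), $V(c_{j+1},\bar x_j)\le2\theta m_jG_j$. Under the same conditioning, for $j<J$,
$$\mathbb E\|\Delta_j\|^2=\frac{\mathbb EV(c_{j+1},u_j)}{m_j}\le4\theta(\mathbb EG_j+H_j)\le\frac{H_j}\Gamma.$$
Combine this with (10) and remove the conditioning. We obtain
$$\mathbb EH_j\le(13/\Gamma)^jH_0\qquad(0\le j\le J+1).\tag{11}$$

*Step 4: the residual.* Since $J\ge1$, we have $u_J=c_J$, so the last estimator is $\tilde g=\nabla f(c_J)+e_J$. Also $\eta=2\Gamma\lambda_J$ and $\sum_{j=1}^i\omega_j\le1/\lambda_i$. Write $w^+-c_j=\sum_{i=j}^J(c_{i+1}-c_i)$ in (4) and use (5). This gives
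$$\frac{\|\rho\|}\lambda\le\|e_J\|+\Big(1+\frac1{2\Gamma}\Big)\sum_{i=1}^J\frac{\|c_{i+1}-c_i\|}{\lambda_i}.$$
Here $\|e_J\|\le\sum_{j=1}^J\sqrt{H_j}$. By (7) and (8),
$$\frac{\|c_{i+1}-c_i\|}{\lambda_i}\le\sqrt{2G_i}+\sqrt{2H_i}\le\sqrt{H_{i+1}/2}+\sqrt{2H_i}.$$
Thus $\|\rho\|\le4\lambda\sum_{j=1}^{J+1}\sqrt{H_j}$. Minkowski's inequality and (11) now give
$$\mathbb E\|\rho\|^2\le16\lambda^2\Big(2\sqrt{13H_0/\Gamma}\Big)^2=\frac{832}\Gamma\lambda^2H_0\le\frac{\lambda^2H_0}{16}.\qquad∎$$

## Appendix C Proof of Lemma 2

In case (i), consider the trial with $u=\hat x$. Then $J=0$ and $\tilde g=\nabla f(\hat x)$. By (4) and (5),
$$\|\rho\|\le\frac\lambda\eta\|w^+-\hat x\|\le\|w^+-\hat x\|,$$
so (3) holds.

Now let $m\ge2$. Each of (ii) and (iii) implies (6). We may think of the indices for both trials as drawn in advance. It then suffices to show that one specified trial passes with probability at least $3/4$. For either anchor, Lemma 3 and Markov's inequality show that, with probability at least $3/4$,
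$$\|\rho\|^2\le\frac18\Big(\|\hat x-\bar x\|^2+\frac{\lambda^2}{\theta m}V(u,\bar x)\Big).\tag{12}$$
The function $\phi$ is $1/\lambda$-strongly convex and $\rho/\lambda\in\partial\phi(w^+)$. Hence $\|w^+-\bar x\|\le\|\rho\|$ and $\phi(w^+)-\phi(\bar x)\le\|\rho\|^2/(2\lambda)$. With (7), this gives
$$\|\hat x-\bar x\|\le\|w^+-\hat x\|+\|\rho\|,\qquad B(w^+,\bar x)\le\frac{\|\rho\|^2}{2\lambda}.\tag{13}$$

In case (iii), take $u=\hat x$. Then $\lambda^2V(u,\bar x)\le\theta m\|\hat x-\bar x\|^2$, so (12) gives $\|\rho\|\le\frac12\|\hat x-\bar x\|$. By (13), $\|\rho\|\le\|w^+-\hat x\|$, and (3) holds.

In case (ii), take $u=w$ and put $\beta=A/A^+\le1$. Condition (ii) reads $\lambda\nu\le\beta\theta m$. By (2),
$$V(w,\bar x)\le4\nu B(w,w^+)+4\nu B(w^+,\bar x).$$
Substituting this and (13) into (12) yields
$$\|\rho\|^2\le\tfrac18\big(2\|w^+-\hat x\|^2+4\|\rho\|^2+4\beta\lambda B(w,w^+)\big).$$
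Hence $\|\rho\|^2\le\frac12\|w^+-\hat x\|^2+\beta\lambda B(w,w^+)$, which implies (3). ∎

## Appendix D Proof of Theorem 1

Under Rule A we have $A=S^{1+\alpha}/(32\Gamma L)$. The mean value theorem gives $a\le2m(S+m)^\alpha/(32\Gamma L)$, so
$$\lambda\le\frac{m^2(S+m)^{\alpha-1}}{8\Gamma L}\le\frac{m^2}{8\Gamma L}.\tag{14}$$
By Lemma 2, every round of level one is accepted. In the first round $w=\hat x$, so its first trial passes and $S=1$ after four calls.

Consider a round that begins with $S\ge1$. The levels of the earlier accepted rounds sum to $S$. The level moves by factors of two and starts at one. So each rejection at level $m$ can be matched with a distinct earlier acceptance at level $m/2$. The current round can be matched in the same way unless its level is one.

The levels of the earlier rejected rounds and the current round therefore sum to at most $2S+1$, and the current level satisfies $m\le2S$. Every call $s$ in the current round satisfies
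$$s\le1+16(3S+1)\le65S.\tag{15}$$
For $t\ge4$, apply (15) to call $t+1$. The state after $t$ calls then has $S\ge t/65$, and Lemma 1 gives the claim with $C=16\cdot65^2\,\Gamma$. ∎

## Appendix E Proof of Theorem 2

Call a round *unlucky* if it is safe and rejected. Let $U_R$ be the number of unlucky rounds among the first $R$.

**Lemma 4.** *Under either rule, there is a random variable $X\ge0$ with $\mathbb P(X\ge x)\le e^{-x}$ such that*
$$R\le4(R-2U_R)+8X\qquad\text{for all }R\ge0.$$
*The same holds when the rounds are counted from any fixed round onward.*

*Proof.* Let $Y_i=-1$ if round $i$ is unlucky, and $Y_i=1$ otherwise. By Lemma 2,
$$\mathbb E[e^{-Y_i/2}\mid\text{past}]\le\tfrac34e^{-1/2}+\tfrac14e^{1/2}\le e^{-1/8}.$$
So $\exp\big(R/8-\frac12\sum_{i\le R}Y_i\big)$ is a nonnegative supermartingale that starts at one. Let $X$ be the supremum of its logarithm. Ville's maximal inequality gives the tail bound, and $\sum_{i\le R}Y_i=R-2U_R$. ∎

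We first bound the number of unsafe rounds under Rule A. The first round is safe, so an unsafe round has $S\ge1$. Since $m\le2S$, it has $A^+/A\le9$. By (14), conditions (ii) and (iii) must both fail, and $\lambda\le m^2S^{\alpha-1}/L$. Therefore
$$9m\frac\nu LS^{\alpha-1}>\theta,\qquad m^3\Big(\frac\delta LS^{\alpha-1}\Big)^2>\theta.$$
Together these give $m\,\pi(S)>\theta/9$.

By (15), $\pi(s)\ge\pi(S)/65$ for every call $s$ in the round, and the round has at least $m$ calls. So the sum of $\pi(s)$ over an unsafe round exceeds $\theta/585$.

Let $R$ be the number of rounds completed within $t$ calls, and let $R_{\rm un}$ of them be unsafe. We have shown that
$$R_{\rm un}\le\frac{585}\theta\sum_{s=1}^t\pi(s).$$

Let $R_+$ and $R_-$ be the numbers of accepted and rejected rounds. The next level is $2^{R_+-R_-}$, and it is at most $2t$. Every rejected round is unlucky or unsafe. Hence
$$R-2U_R=(R_+-R_-)+2(R_--U_R)\le\log_2(2t)+2R_{\rm un}.$$
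The first claim now follows from Lemma 4 and $K_t\le1+3(R+1)$. For the second, use $\mathbb EX\le1$ together with
$$\sum_{s\le t}s^{\alpha-1}\le\frac{t^\alpha}\alpha,\qquad\sum_{s\le t}s^{2(\alpha-1)/3}\le3t^{(1+2\alpha)/3}.\qquad∎$$

## Appendix F Proof of Theorem 3

In this appendix, $x[k]$ denotes the $k$th coordinate of $x$. We use a variant of Nesterov's chain [29],
$$\psi_N(x)=\frac18\Big((1-x[1])^2+\sum_{k=1}^{N-1}(x[k]-x[k+1])^2\Big).$$
It is convex and $1$-smooth. Its minimum is zero, attained when the first $N$ coordinates equal one. If $x$ is supported on the first $k$ coordinates, then $\nabla\psi_N(x)$ is supported on the first $k+1$. By the Cauchy–Schwarz inequality,
$$\psi_N(x)\ge\frac{(1-x[k])^2}{8k}\qquad(1\le k\le N).\tag{16}$$

**Part (a).** Let $P$ be the minimum in the statement and let $\kappa=\lfloor P/(1024C_0)\rfloor$. We may assume $\kappa\ge1$, and we have $\kappa\le t$. Set
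$$n=\lceil t/\kappa\rceil\le2t/\kappa,\qquad N=4\kappa,\qquad M=\min\{\bar\nu,\bar\delta\sqrt n\}.$$
Split $x\in\mathbb R^{nN}$ into $n$ blocks $x^{(i)}$, and let $f_i(x)=M\psi_N(x^{(i)})$. Then $\nu\le M$ and $\delta\le M/\sqrt n$, so the instance lies in $\mathcal F(\bar\nu,\bar\delta)$. It has $F(x^*)=0$ and $D^2=nN$.

Suppose that $\mathbb EK_t<\kappa$. Let $t_i$ be the number of evaluations of component $i$ among the first $t$ calls. Block $i$ of $w_t$ is supported on its first $K_t+t_i$ coordinates. For a uniformly random $i$, the mean of this number is at most $\kappa+t/n\le N/2$. With probability at least $1/2$, the last coordinate of the block is therefore zero. By (16),
$$\mathbb EF(w_t)\ge\frac M{16N}.\tag{17}$$
The assumed rate then gives $Mt^{1+\alpha}\le256C_0Ln\kappa^2$.

- If $M=\bar\nu$, this implies $\kappa\ge\bar\nu t^\alpha/(512C_0L)$.
- If $M=\bar\delta\sqrt n$, it implies $\kappa^{3/2}\ge\bar\delta t^{1/2+\alpha}/(512C_0L)$.

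In both cases $\kappa\ge P/(512C_0)$, which contradicts the definition of $\kappa$.

**Part (b).** Let $d=T+1$ and $n=8T$. The *base instance* has $f_i=\frac L2\psi_{T+1}$ for all $i$. Take $s=b^j$ with $j\ge1$ and $t=bs\le T$. We show that, on the base instance, calls $s+1,\dots,t$ contain a checkpoint update with probability at least $1/2$. Summing over $j$ then proves the claim.

Suppose this fails for some $j$. We compare the base instance with two others.

*The output must have advanced along the chain.* The first $t$ query points are supported on the first $t-1$ coordinates. At such points $\psi_{T+1}$ and $\psi_t$ have the same value and gradient. So $w_t$ has the same law on the base instance as on the instance $f_i=\frac L2\psi_t$, for which $D^2=t$. The assumed rate gives $\mathbb E\psi_t(w_t)\le2C_0/t$.

With probability at least $7/8$ we thus have $\psi_t(w_t)\le16C_0/t$. In that case, (16) gives
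$$w_t[k]\ge\tfrac12\qquad\text{for all }k\le\frac t{512C_0}.\tag{18}$$

*A few components can make this advance an error.* Independently of the method, choose a uniformly random set $I\subset[n]$ of size $\lfloor n/(8t)\rfloor$. Its relative size $q$ lies in $[1/(16t),1/(8t)]$. Add $\frac L4\sum_{k>s}x[k]^2$ to each component in $I$. The result is a standard instance with objective
$$\tilde F(x)=\frac L2\psi_{T+1}(x)+\frac{qL}4\sum_{k>s}x[k]^2.$$
The point with coordinates $\max\{1-k/(s+1),0\}$ shows that $\min\tilde F\le L/(16s)$. Clipping coordinates to $[0,1]$ does not increase $\tilde F$, so its unique minimizer lies in $[0,1]^d$. The squared norm of this minimizer is therefore at most $s+1/(4qs)\le5t$. The assumed rate gives, for every $I$,
$$\mathbb E\tilde F(w_t)\le\frac L{16s}+\frac{5C_0L}t\le\frac L{8s}\le\frac L{2^{21}C_0}.\tag{19}$$

Now consider the event that, in the run on the base instance,

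- no checkpoint update occurs among calls $s+1,\dots,t$,
- no component evaluation among the first $t$ calls uses an index in $I$, and
- (18) holds.

Its probability is at least $\frac12-\frac18-\frac18=\frac14$.

On this event, the method receives the same answers on the modified instance. Indeed, its checkpoint updates are among the first $s$ calls, where the added term and its gradient vanish. It therefore returns the same $w_t$.

By (18), at least $t/(1024C_0)$ coordinates of $w_t$ beyond the $s$th are at least $1/2$. Hence, on this event,
$$\tilde F(w_t)\ge\frac{qL}{16}\cdot\frac t{1024C_0}\ge\frac L{2^{18}C_0}.$$
Since $\tilde F\ge0$, the average over $I$ of $\mathbb E\tilde F(w_t)$ is at least $L/(2^{20}C_0)$. This contradicts (19). ∎

*Remark.* In the construction of part (a), prescribe $n$, allow $t\ge n$ IFO calls, and take $N=\lceil2t/n\rceil$. The argument for (17) gives the expected gap $\Omega(nMD^2/t^2)$, where $\sqrt{nM}=\min\{\sqrt{n\bar\nu},n^{3/4}\sqrt{\bar\delta}\}$. Identical components $L\psi_{t+1}$ give $\Omega(LD^2/t^2)$ by (16). These two bounds match the leading term of Theorem 4.

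## Appendix G Proof of Theorem 4

Every round of Rule B costs $\mathcal O(n)$ IFO calls. Its first round is accepted by Lemma 2. Put $\bar A=D^2/(2\epsilon)$ and, with $1/0=\infty$,
$$\lambda^*=\min\Big\{\frac{m^2}{8\Gamma L},\ \max\Big\{\frac{\theta m}{4\nu},\frac{\sqrt{\theta m}}\delta\Big\}\Big\}>0.$$

From $a^2=\lambda A^+$ we obtain $A^+\ge\lambda$ and
$$\tfrac12\sqrt\lambda\le\sqrt{A^+}-\sqrt A\le\sqrt\lambda.\tag{20}$$
After the first round we thus have $A\ge\Lambda$ and $A^+/A\le4\max\{1,\lambda/\Lambda\}$. Since $a^2/A=\lambda A^+/A$, a round is safe whenever
$$\lambda\max\{1,\lambda/\Lambda\}\le\lambda^*.\tag{21}$$

Phases 2 and 3 are analysed in the same way. In each, an integer $j$ rises after an acceptance and falls after a rejection, and there is a target $j^*$ such that all rounds with $j\le j^*$ are safe. Call an acceptance with $j\ge j^*$ *productive*.

A round that is neither unlucky nor productive moves $j$ one step closer to the current $j^*$. Any other round moves it at most one step away. So, if the first $R$ rounds of the phase include $P$ productive ones,
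$$R-2U_R\le(\text{initial value of }|j-j^*|)+(\text{total movement of }j^*)+2P.\tag{22}$$

*Phase 2.* Let $g=\log_2(\lambda^*/\Lambda)$. This quantity never increases, and initially $g\le\bar g:=2\log_2m$. While $g\ge2$, take $j^*=\lfloor\log_2g\rfloor-1\ge0$. A round with $j\le j^*$ has $2\cdot2^j\le g$, so it is safe by (21).

A productive round lowers $g$ by $2^j>g/4$. If $g\ge2$ at the end of the phase, then (22) gives
$$R-2U_R\le2\log_2\bar g+2\log_{4/3}\bar g\le7\log_2\bar g.$$
The phase has $R\ge40\log_2\bar g$ rounds, so Lemma 4 forces $X\ge\frac32\log_2\bar g$. This has probability at most $1/\bar g$. Therefore, at the end of Phase 2,
$$\mathbb E\max\{g,0\}\le3.\tag{23}$$

*Phase 3.* Let $\Lambda_1$ and $g$ be the values at the start of the phase, and write $\lambda=4^j\Lambda_1$. Take the fixed target $j^*=\lfloor g/2\rfloor-1$. It is the largest $j$ with $\lambda\le\lambda^*/4$. Since $\lambda\le4\Lambda$ throughout the phase, rounds with $j\le j^*$ are safe by (21).

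Suppose that $A<\bar A$ after $R$ rounds of this phase. A productive round has $\lambda>\lambda^*/16$, so (20) gives $P\le8\sqrt{\bar A/\lambda^*}$. Also $\Lambda_1\le A<\bar A$, so
$$|j^*|\le\frac{|g|}2+2\le\max\{g,0\}+\sqrt{\bar A/\lambda^*}+2.$$
By (22) and Lemma 4,
$$R\le4\Big(\max\{g,0\}+17\sqrt{\bar A/\lambda^*}+2\Big)+8X.$$

Using (23) and $\mathbb EX\le1$, the expected number of rounds in all three phases until $A\ge\bar A$ is
$$\mathcal O\Big(\log\log(n+3)+\sqrt{\bar A/\lambda^*}\Big).$$
Finally, $m\ge n$ gives
$$\frac n{\sqrt{\lambda^*}}=\mathcal O\big(\sqrt L+\min\{\sqrt{n\nu},n^{3/4}\sqrt\delta\}\big).$$
Multiplying the number of rounds by $\mathcal O(n)$ proves the complexity bound, and Lemma 1 gives the accuracy. ∎
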